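\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sE}{\mathsf E}
\newcommand{\sV}{\mathsf V}
\newcommand{\bc}{\mathbf c}
\newcommand{\bb}{\mathbf b}
\newcommand{\dd}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

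\title{Sharp Error Rates for the Parametric Bootstrap in Nonlinear Panel Data Models with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In nonlinear panel models with interactive fixed effects, the parametric bootstrap is known to reproduce the limit law of the maximum likelihood estimator when $N$ and $T$ grow proportionally. This paper determines its error in smooth models for panels of any polynomial shape. Let $m=\min(N,T)$ and $M=\max(N,T)$. The ordinary bootstrap has Kolmogorov error $O(\sqrt{M/m^3})$. If it is recentered using $k$ rounds of resampling, the error is $O(1/m+\sqrt{M/m^{2k+1}})$. Both terms are sharp: in a logit model the order-$k$ bootstrap is consistent if and only if $M=o(m^{2k+1})$, and no procedure estimates the sampling distribution uniformly at a rate faster than $1/m$. We also construct confidence intervals with coverage error $O((NT)^{-1/2})$ whenever $M\le m^k$. The upper bounds cover slopes and average partial effects, and they allow discrete outcomes.
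\end{abstract}

\section{Introduction}

Interactive fixed effects allow individuals to respond differently to common shocks that the researcher does not observe \citep{Bai}. In logit, probit and other nonlinear models this flexibility creates an incidental parameter problem. When the number of individuals $N$ and the number of periods $T$ are of the same order, the maximum likelihood estimator (MLE) generally has a bias as large as its standard deviation \citep{CFW}.

\citet{XMDB} establish that the parametric bootstrap reproduces this bias. Their main result, Theorem~3.2, states that the Kolmogorov distance between the bootstrap distribution and the sampling distribution tends to zero when $T/N$ has a positive finite limit. It gives no rate, and it excludes panels in which one dimension is of larger order than the other. In such panels the standardized bias typically diverges, so there is no limit law to reproduce.

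This paper finds the error of the bootstrap. Write $n=NT$, $m=\min(N,T)$ and $M=\max(N,T)$. We study a bootstrap of order $k$, whose center is computed from $k$ successive rounds of resampling. Order one is the procedure of \citet{XMDB}. Our main theorem identifies the Kolmogorov error up to $O(1/m)$ and bounds its expectation by a constant times
\begin{equation}\label{eq:rate}
\frac1m+r_k,\qquad r_k=\sqrt{\frac{M}{m^{2k+1}}}=\frac{\sqrt n}{m^{k+1}}.
\end{equation}
Thus the ordinary bootstrap has error $O(n^{-1/2})$ under proportional growth and remains consistent as long as $M=o(m^3)$. Each further round adds two to this exponent.

Neither term in \eqref{eq:rate} can be improved. In a logit model, consistency is equivalent to $r_k\to0$ for every $k$, and $1/m$ is the minimax rate for estimating the sampling distribution of the MLE. Confidence intervals can be more accurate than this. A studentized interval has coverage error $O(n^{-1/2})$ in each tail once $M\le m^k$, which is the usual order in a model without incidental parameters.

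We need neither limits for the bias and variance nor any restriction on the dependence of the covariates. We do require more derivatives and moments than \citet{XMDB}. The logit, probit and Poisson models satisfy these requirements.

\medskip
\noindent\textbf{Related literature}

\noindent
Our work belongs to the literature on large-$T$ bias correction. First-order corrections are developed by \citet{HN} for individual effects, \citet{FW} for additive two-way effects and \citet{CFW} for interactive effects. We borrow from the last two papers the normalization penalty and the approximation of the inverse Hessian by its diagonal blocks. Higher-order corrections include the jackknife of \citet{DJ}, the orthogonal moments with sample splitting of \citet{BJW24,BJW26}, and the operator inversion of \citet{BDPW}. \citet{Hig} builds jackknife inference on an assumed expansion of the estimator. To our knowledge, the interactive fixed-effect MLE in nonlinear models has not been expanded to all orders.

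For individual effects, the parametric bootstrap is studied by \citet{KS} and \citet{HJ}. The closest result on rates is that of \citet{BKSS}. For likelihood pivots in models with independent strata, they obtain the cubic range and the order $r_1$, assuming a valid Edgeworth expansion. Here the likelihood does not separate across individuals and is not concave, and we prove the normal approximation. A recent preprint \citep{pre} treats the bootstrap for interactive effects under heteroskedastic and serially dependent errors.

Bias reduction by repeated resampling is classical \citep{HM}. Its high-dimensional analysis through a bootstrap chain and powers of a bias operator is due to Koltchinskii and coauthors \citep{KZ,Kol}. Those proofs use a smooth coupling of the estimator or a Gaussian approximation to it. We instead exhibit a class of functions on which the bias operator gains a factor $1/m$. Our Berry--Esseen argument adapts the exchangeable-pair method of \citet{SZ} and \citet{Zhang}; see also \citet{LP}.

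\section{Methodology}

\subsection{Model setup}

The covariates $X_{it}\in\mathbb R^{d_x}$ are strictly exogenous, and we condition on them throughout. Under $\Prob_\theta$ the outcomes are independent, with
\begin{equation}\label{eq:model}
Y_{it}\sim f(\cdot\mid z_{it}(\theta)),\qquad z_{it}(\theta)=X_{it}^\top\beta+\alpha_i^\top\gamma_t ,
\end{equation}
where $f$ is a known density with respect to a measure $\nu$. The number $d_f$ of factors is known. The matrices $\alpha\in\mathbb R^{N\times d_f}$ and $\gamma\in\mathbb R^{T\times d_f}$ have rows $\alpha_i^\top$ and $\gamma_t^\top$. The parameter $\theta=(\beta,\alpha,\gamma)$ ranges over $\Theta=\mathcal B\times\mathcal A^N\times\mathcal G^T$, and its true value is $\theta_0$. We put $\|\theta\|_\infty=\max\{|\beta|,\max_i|\alpha_i|,\max_t|\gamma_t|\}$.

\subsection{Interactive fixed-effect estimator}

Let $\ell(y,z)=\log f(y\mid z)$, with $r$th derivative $\ell^{(r)}$ in $z$. The MLE $\hat\theta$ is any measurable maximizer over $\Theta$ of $\mathcal L(\theta)=\sum_{i,t}\ell(Y_{it},z_{it}(\theta))$. We consider scalar targets
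\[
\Delta(\theta)=\frac1n\sum_{i,t}\mu_{it}(\beta,\alpha_i^\top\gamma_t).
\]
These include linear combinations $\lambda^\top\beta$, smooth transformations of them, and average partial effects (APEs) given the covariates and the effects. The distribution to be estimated is $F_{\theta_0}$, where
\[
F_\theta(x)=\Prob_\theta\bigl(\sqrt n\{\Delta(\hat\theta)-\Delta(\theta)\}\le x\bigr).
\]
Let $\mathcal I(\theta)$ be the Fisher information of the whole sample, and let $\dagger$ denote the Moore--Penrose inverse. The Cram\'er--Rao variance is $\sigma^2(\theta)=n\,\nabla\Delta(\theta)^\top\mathcal I(\theta)^\dagger\nabla\Delta(\theta)$.

\subsection{Bootstrap inference}

Set $\hat\theta^{(0)}=\hat\theta$. Given $\hat\theta^{(j)}$, draw a sample from \eqref{eq:model} at that value and call its MLE $\hat\theta^{(j+1)}$. We write $\Prob^*$ and $\E^*$ for the law of this chain given the data. For a bounded function $g$ on $\Theta$, define
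\[
\sE g(\theta)=\E_\theta\, g(\hat\theta),\qquad \sB g=\sE g-g,\qquad \sV g(\theta)=n\Var_\theta g(\hat\theta),\qquad \sC_k=\sum_{j=0}^k(-\sB)^j .
\]
Summing the geometric series gives
\begin{equation}\label{eq:Ck}
\sE\,\sC_kg=g-(-\sB)^{k+1}g,\qquad 
\sC_kg(\hat\theta)=\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\E^*g(\hat\theta^{(j)}).
\end{equation}
Put $\Delta_k=\sC_k\Delta$. The corrected estimator is $\hat\Delta_k=\Delta_k(\hat\theta)$, and the estimated bias is $\hat b_k=\Delta(\hat\theta)-\hat\Delta_k$. The \emph{bootstrap distribution of order $k\ge1$} is
\[
\hat F_k(x)=\Prob^*\Bigl(\sqrt n\bigl\{\Delta(\hat\theta^{(1)})-\E^*\Delta(\hat\theta^{(1)})+\hat b_k\bigr\}\le x\Bigr).
\]
For $k=1$ this is the conditional law of $\sqrt n\{\Delta(\hat\theta^{(1)})-\Delta(\hat\theta)\}$, the ordinary bootstrap. If $\hat Q_k$ is the quantile function of $\hat F_k$, the basic interval of level $1-2u$ is
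\begin{equation}\label{eq:basic}
\bigl[\Delta(\hat\theta)-\hat Q_k(1-u)/\sqrt n,\ \Delta(\hat\theta)-\hat Q_k(u)/\sqrt n\bigr].
\end{equation}
We can also correct the bootstrap variance of $\hat\Delta_k$. With $\hat s_k^2=\max\{\sC_k\sV\Delta_k(\hat\theta),0\}$, this gives the studentized interval
\begin{equation}\label{eq:student}
\hat\Delta_k\pm\Phi^{-1}(1-u)\,\hat s_k/\sqrt n .
\end{equation}

\section{Asymptotic theory}

Fix $\kappa>0$ and $\rho\ge1$. The covariates and $\theta_0$ may change arbitrarily with $(N,T)$, subject to the following conditions.

\begin{assumption}[Parameter space and design]\label{a1}
The sets $\mathcal B,\mathcal A,\mathcal G$ are fixed and compact. They contain the balls of radius $\kappa$ about $\beta_0$, each $\alpha_{i0}$ and each $\gamma_{t0}$, respectively. Moreover, $|X_{it}|\le1/\kappa$ and $M\le m^\rho$.
\end{assumption}

\begin{assumption}[Strong factors]\label{a2}
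The eigenvalues of $\alpha_0^\top\alpha_0/N$ and $\gamma_0^\top\gamma_0/T$ are at least $\kappa$.
\end{assumption}

Let $X\cdot b$ be the matrix with entries $X_{it}^\top b$, and let $\cM_Z$ be the projection onto the orthogonal complement of the columns of $Z$.

\begin{assumption}[Generalized non-collinearity]\label{a3}
For all $b\in\mathbb R^{d_x}$ and $Z\in\mathbb R^{T\times d_f}$, we have $\|\cM_{\alpha_0}(X\cdot b)\cM_Z\|_F^2\ge\kappa n|b|^2$.
\end{assumption}

Assumptions \ref{a2} and \ref{a3} correspond to Assumptions 3 and 4 of \citet{XMDB}. The exponent $\rho$ in Assumption~\ref{a1} is arbitrary.

\begin{assumption}[Smoothness, moments and concavity]\label{a4}
The density is positive and $\ell(y,\cdot)$ is infinitely differentiable. For every compact interval $I$, we have $\sup_{y,\,z\in I}\ell^{(2)}(y,z)<0$, and for all $r,q\ge1$,
\[
\int\sup_{z\in I}\bigl(1+|\ell^{(r)}(y,z)|\bigr)^q\ \sup_{z\in I}f(y\mid z)\,d\nu(y)<\infty .
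\]
\end{assumption}

This is stronger than the corresponding conditions of \citet{XMDB}, who use four derivatives, $8+\epsilon$ moments and a curvature bound near the true index. It holds in the logit, probit and Poisson models and in the Gaussian model with known variance.

\begin{assumption}[Target]\label{a5}
The functions $\mu_{it}$ and their derivatives of each order are bounded on compact sets, uniformly in $i,t,N,T$. Moreover, $\sigma^2(\theta_0)\ge\kappa$.
\end{assumption}

For $\Delta=\lambda^\top\beta$ with $\lambda\ne0$, the last condition holds after reducing $\kappa$. Indeed, $\nabla\Delta$ lies in the range of $\mathcal I$ (see the proof of Theorem~\ref{thm:key}), so the Cauchy--Schwarz inequality gives $\sigma^2\ge n|\lambda|^4/(\lambda^\top\mathcal I_{\beta\beta}\lambda)$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $f$, on the sets and bounds in these assumptions, and on fixed quantities such as $k$ and $u$. We always take $m$ larger than such a constant. The first result is uniform over a neighborhood in the norm $\|\cdot\|_\infty$. A Euclidean neighborhood of fixed radius would be too small, because about $M$ effects are each estimated with variance of order $1/m$.

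\begin{theorem}[Uniform normal approximation]\label{thm:normal}
Under Assumptions \ref{a1}--\ref{a5} there is a constant $\varepsilon_0>0$ such that, whenever $\|\theta-\theta_0\|_\infty<\varepsilon_0$,
\[
\sup_x\left|F_\theta(x)-\Phi\left(\frac{x-\sqrt n\,\sB\Delta(\theta)}{\sqrt{\sV\Delta(\theta)}}\right)\right|\le\frac C{\sqrt n}.
\]
For these $\theta$ we also have $\kappa/2\le\sV\Delta(\theta)\le C$, $|\sV\Delta(\theta)-\sigma^2(\theta)|\le C/m$, and $|\sB^j\Delta(\theta)|\le C_jm^{-j}$ for every $j\ge1$.
\end{theorem}

The next theorem is our main result. Let
\[
d_k=\sup_x|\hat F_k(x)-F_{\theta_0}(x)|,\qquad \delta_k=\sqrt n\,|\sB^{k+1}\Delta(\theta_0)|/\sigma(\theta_0).
\]

\begin{theorem}[Bootstrap error]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a5}, for every $k\ge1$,
\[
\E_{\theta_0}\bigl|d_k-\{2\Phi(\delta_k/2)-1\}\bigr|\le C/m\qquad\text{and}\qquad\delta_k\le Cr_k .
\]
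In particular, $\E_{\theta_0}d_k\le C(1/m+r_k)$.
\end{theorem}

The rate concerns scalar targets. Consistency extends to the joint law of the slopes, with $\hat b_k$ computed coordinate by coordinate.

\begin{corollary}[Bootstrap consistency for the slope vector]\label{cor}
Let Assumptions \ref{a1}--\ref{a4} hold and let $M/m^{2k+1}\to0$. Then, in probability,
\[
\sup_{x\in\mathbb R^{d_x}}\Bigl|\Prob^*\bigl(\sqrt n(\hat\beta^{(1)}-\E^*\hat\beta^{(1)}+\hat b_k)\le x\bigr)-\Prob_{\theta_0}\bigl(\sqrt n(\hat\beta-\beta_0)\le x\bigr)\Bigr|\to0 .
\]
\end{corollary}

For $k=1$ this is the conclusion of Theorem 3.2 of \citet{XMDB}, with proportional growth replaced by $N/T^3\to0$ and $T/N^3\to0$. We next bound the coverage errors of \eqref{eq:basic} and \eqref{eq:student}.

\begin{theorem}[Coverage accuracy]\label{thm:cover}
Under Assumptions \ref{a1}--\ref{a5}, for every $k\ge1$ and $u\in(0,1)$,
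\begin{align*}
\bigl|\Prob_{\theta_0}\bigl(\sqrt n\{\Delta(\hat\theta)-\Delta(\theta_0)\}\le\hat Q_k(u)\bigr)-u\bigr|&\le C(1/m+r_k),\\
\bigl|\Prob_{\theta_0}\bigl(\sqrt n\{\hat\Delta_k-\Delta(\theta_0)\}\le\Phi^{-1}(u)\,\hat s_k\bigr)-u\bigr|&\le C(n^{-1/2}+r_k).
\end{align*}
The second bound is $O(n^{-1/2})$ if $M\le m^k$.
\end{theorem}

For the lower bounds, consider the logit model with $d_x=d_f=1$ and $\Delta=\beta$. Let $\theta(b)$ be the parameter with slope $b$ and $\alpha_i=\gamma_t=1$ for all $i,t$.

\begin{theorem}[Sharpness]\label{thm:sharp}
In this model, let $N\ge T\to\infty$ and let Assumptions \ref{a1}--\ref{a3} hold at $\theta(0)$.
\begin{enumerate}
\item[(i)] Fix $k\ge1$ and a sufficiently small $b>0$, and suppose that $\|\theta_0-\theta(b)\|_\infty\le b^2$. Then $d_k\to0$ in probability if and only if $N/T^{2k+1}\to0$. If $N/T\to\infty$, then $\delta_k$ is of exact order $r_k$. If $N/T^{2k+1}\to\infty$, then $d_k\to1$ in probability.
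\item[(ii)] Every estimator $\tilde F$ of the sampling distribution satisfies
\[
\sup_{|b|\le C/\sqrt n}\E_{\theta(b)}\sup_x|\tilde F(x)-F_{\theta(b)}(x)|\ge\frac1{Cm}.
\]
\end{enumerate}
\end{theorem}

Hence $\hat F_k$ attains the minimax rate when $M=O(m^{2k-1})$. In particular, the ordinary bootstrap is rate-optimal under proportional growth. Designs satisfying the hypotheses exist. If the $X_{it}$ are independent random signs, then $\|\cM_{\alpha}X\cM_Z\|_F^2\ge n-2\|X\|_{\op}^2=n(1-o_p(1))$ for all vectors $\alpha$ and $Z$.

\section{Implementation}

By \eqref{eq:Ck}, computing $\hat F_k$ requires no nested resampling. The following algorithm uses $kB$ fits besides the original one.

\medskip
\noindent\textbf{Algorithm 1 (bootstrap of order $k$).}
\begin{enumerate}
\item Compute $\hat\theta$. Starting from it, simulate $B$ independent chains $(\hat\theta_b^{(1)},\dots,\hat\theta_b^{(k)})$.
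\item Set $\bar\Delta_0=\Delta(\hat\theta)$ and $\bar\Delta_j=B^{-1}\sum_b\Delta(\hat\theta_b^{(j)})$. Estimate the bias by
$\hat b_k^B=\bar\Delta_0-\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\bar\Delta_j$.
\item Let $\hat F_k^B$ be the empirical distribution function of $\sqrt n\{\Delta(\hat\theta_b^{(1)})-\bar\Delta_1+\hat b_k^B\}$, $b\le B$. Use its quantiles in \eqref{eq:basic}.
\end{enumerate}

\begin{proposition}\label{prop:mc}
Under Assumptions \ref{a1}--\ref{a5}, $\E\sup_x|\hat F_k^B(x)-F_{\theta_0}(x)|\le C(1/m+r_k+B^{-1/2})$.
\end{proposition}

The interval \eqref{eq:student} is more expensive, since $\hat s_k$ involves $2k+1$ rounds of resampling. All our statements concern the exact maximizer. \citet{ZZ} propose an algorithm for computing it, which we do not analyze.

\section{Conclusion}

With strong factors and a smooth likelihood, the error of the parametric bootstrap has two parts. One is the bias of the estimated bias. It limits the ordinary bootstrap to $M=o(m^3)$ and can be made negligible in any panel of polynomial shape by a fixed number of further rounds. The other is of order $1/m$. No estimator of the sampling distribution avoids it, although the coverage of a studentized interval does. Weak factors, dynamic models and finite-sample comparisons are left open.

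\appendix
\section*{Appendix}

Appendix~\ref{appA} derives the results of the main text from Theorem~\ref{thm:key}. That theorem concerns a class of \emph{admissible} functions (Definition~\ref{def:adm}). The class contains $\Delta$ and is preserved by $m\sB$ and $\sV$. Its members are bounded near $\theta_0$, and their plug-in estimators obey a Berry--Esseen bound. Appendix~\ref{appB} proves this by expanding the MLE to all orders. Appendix~\ref{appC} supplies the required facts about random polynomials and uses only the notation of Section~\ref{sec:not}.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $C_Lm^{-L}$ for every $L$. Since $n\le m^{\rho+1}$, we may intersect $O(n)$ such events with common constants.

\section{Proofs of the Bootstrap Results}\label{appA}

We use one consequence of Lemma~\ref{lem:loc} repeatedly. Under $\Prob_{\theta_0}$, w.o.p.\ there is a point $\tilde\theta$ with $\|\tilde\theta-\theta_0\|_\infty\le Cm^{-1/3}$ that has the same $(\beta,\alpha\gamma^\top)$ as $\hat\theta$. The bootstrap law and all admissible functions are the same at $\hat\theta$ and $\tilde\theta$.

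\begin{proof}[Proof of Theorem \ref{thm:normal}]
By Theorem~\ref{thm:key}(i) and induction, $m^j\sB^j\Delta$ and $\sV\Delta$ are admissible, hence bounded near $\theta_0$. By Theorem~\ref{thm:key}(iii), $\sV\Delta=\sigma^2+O(1/m)$ and $\sigma^2$ is Lipschitz in $\|\cdot\|_\infty$. So $\sV\Delta\ge\kappa/2$ on a ball of some fixed radius $\varepsilon_0$, and Theorem~\ref{thm:key}(ii) applies there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\sigma=\sigma(\theta_0)$ and $x_0=\sqrt n\,\sB\Delta(\theta_0)$. Among normal laws with variance at least $\kappa/2$, the Kolmogorov distance is at most $C$ times the sum of the absolute differences of the means and of the variances. Since $n^{-1/2}\le1/m$, Theorem~\ref{thm:normal} gives $F_{\theta_0}(x)=\Phi((x-x_0)/\sigma)+O(1/m)$ uniformly in $x$. Applied at $\tilde\theta$, it gives w.o.p.
\begin{equation}\label{eq:bootnormal}
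\sup_x\left|\hat F_k(x)-\Phi\left(\frac{x-\sqrt n\,\hat b_k}{\sqrt{\sV\Delta(\hat\theta)}}\right)\right|\le\frac C{\sqrt n},\qquad \kappa/2\le\sV\Delta(\hat\theta)\le C.
\end{equation}

We now control the two random parameters in \eqref{eq:bootnormal}. The function $s=\sV\Delta$ is admissible, so
\[
\E\{s(\hat\theta)-s(\theta_0)\}^2=\{\sB s(\theta_0)\}^2+\sV s(\theta_0)/n=O(m^{-2}).
\]
The function $m(\Delta-\Delta_k)$ is also admissible, so $\Var(\sqrt n\,\hat b_k)=O(m^{-2})$. By \eqref{eq:Ck},
\[
x_k:=\sqrt n\,\E\hat b_k=x_0+\sqrt n\,(-\sB)^{k+1}\Delta(\theta_0).
\]
It follows that $\E\sup_x|\hat F_k(x)-\Phi((x-x_k)/\sigma)|\le C/m$. The Kolmogorov distance between $\mathcal N(x_0,\sigma^2)$ and $\mathcal N(x_k,\sigma^2)$ equals $2\Phi(\delta_k/2)-1$, which proves the first claim. The second follows from $|\sB^{k+1}\Delta(\theta_0)|\le Cm^{-k-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
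For $\Delta=\lambda^\top\beta$ we have $\sigma^2(\theta_0)=\lambda^\top\Sigma\lambda$, for a matrix $\Sigma$ whose eigenvalues are bounded and bounded away from zero. From any subsequence extract one along which $\Sigma\to\Sigma_\infty$. Shift both laws by the nonrandom vector $-\sqrt n(\E\hat\beta-\beta_0)$, which leaves their distance unchanged.

By Theorems \ref{thm:normal} and \ref{thm:main}, the projections of both laws on each rational $\lambda$ converge to $\mathcal N(0,\lambda^\top\Sigma_\infty\lambda)$. For the bootstrap law this holds almost surely, for all rational $\lambda$ at once, along a further subsequence. Both sequences are therefore tight, and their characteristic functions identify the limit as $\mathcal N(0,\Sigma_\infty)$. The limiting distribution function is continuous, so the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Let $x=\Phi^{-1}(u)$ and $s_0=\sV\Delta_k(\theta_0)$. Because $\Var(\sqrt n\,\hat b_k)=O(m^{-2})$, we have $s_0=\sigma^2(\theta_0)+O(1/m)$. Let $s$ be admissible with $s(\theta_0)\ge\kappa/2$, and let $\eta=O(n^{-1/2})$ be nonrandom. We claim that
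\begin{equation}\label{eq:cov}
\Prob\Bigl(\sqrt n\{\hat\Delta_k-\Delta(\theta_0)\}\le x\sqrt{s(\hat\theta)_+}+\eta\Bigr)=u+O\bigl(n^{-1/2}+r_k+|\E s(\hat\theta)-s_0|\bigr).
\end{equation}

Choose a smooth Lipschitz function $\chi$ equal to the square root on $[\kappa/4,\infty)$. The function $h=\Delta_k-xn^{-1/2}\chi(s)$ is admissible. W.o.p.\ $s(\hat\theta)=s(\tilde\theta)\ge\kappa/4$, and then the event in \eqref{eq:cov} reads
\[
\sqrt n\{h(\hat\theta)-\E h(\hat\theta)\}\le x\,\E\chi(s(\hat\theta))+\eta-\sqrt n\{\E\hat\Delta_k-\Delta(\theta_0)\}.
\]
The last term is $O(r_k)$ by \eqref{eq:Ck}. The standard deviation of $s(\hat\theta)$ is $O(n^{-1/2})$. Therefore
\[
\sqrt{\sV h(\theta_0)}=\sqrt{s_0}+O(n^{-1/2}),\qquad \E\chi(s(\hat\theta))=\sqrt{s_0}+O\bigl(n^{-1/2}+|\E s(\hat\theta)-s_0|\bigr).
\]
Theorem~\ref{thm:key}(ii), applied to $h$, proves \eqref{eq:cov}.

For the first bound take $s=\sV\Delta$, so that $\E s(\hat\theta)-s_0=O(1/m)$. By \eqref{eq:bootnormal}, w.o.p.\ $\hat Q_k(u)=\sqrt n\,\hat b_k+x\sqrt{s(\hat\theta)}+O(n^{-1/2})$. Apply \eqref{eq:cov} with $\eta=\pm Cn^{-1/2}$. For the second bound take $\eta=0$ and $s=\sC_k\sV\Delta_k$. Then $s(\theta_0)=s_0+O(1/m)$, and \eqref{eq:Ck} gives $\E s(\hat\theta)-s_0=O(m^{-k-1})=O(r_k)$.
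\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Center the neighborhood $U$ of Appendix~\ref{appB} at $\theta(0)$. Let $g$ be admissible, and let $\bar g\in\cP_0$ approximate it to order $T^{-L}$ on a ball inside $U$. Equation \eqref{eq:Bg} and Lemmas \ref{lem:logit}(i) and \ref{lem:mom}(i) give, on any smaller ball,
\begin{equation}\label{eq:Blogit}
\sB g=T^{-1}\sA_1\bar g+N^{-1}\sA_2\bar g+T^{-2}h+O(T^{-L})\qquad\text{for some }h\in\cP_0 .
\end{equation}

(i) Put $\eta=T/N+1/T$. The operators $\sA_1,\sA_2$ are linear and preserve $\cP_0$. So \eqref{eq:Blogit} and induction show that $T^j\sB^j\Delta$ is approximated to every order by functions in $\sA_1^j\Delta+\eta\,\cP_0$. Functions in $\cP_0$ are Lipschitz in $\|\cdot\|_\infty$, and Lemma~\ref{lem:logit}(ii) now yields
\[
T^{k+1}\sB^{k+1}\Delta(\theta_0)=b+O(b^2+\eta).
\]
If $b$ is small and $N/T\to\infty$, the right side eventually lies in $[b/2,2b]$, so $\delta_k$ is of exact order $r_k$. The assumptions hold at $\theta_0$ with a smaller $\kappa$. Along any subsequence on which $r_k$ is bounded away from zero we have $N/T\to\infty$. The remaining claims therefore follow from Theorem~\ref{thm:main}.

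(ii) Let $b=\tau/\sqrt n$ for a constant $\tau\ge1$. Apply \eqref{eq:Blogit} with $g=\bar g=\Delta$ and $L$ large, and use Lemma~\ref{lem:logit}(ii) and the Lipschitz property of $h$. For large $T$,
\[
\sqrt n\,\{\sB\Delta(\theta(b))-\sB\Delta(\theta(0))\}=\tau/T+\tau/N+O(\tau^2/T^2)\ge\tau/(2T).
\]
At $x=\sqrt n\,\sB\Delta(\theta(0))$, Theorem~\ref{thm:normal} then gives $F_{\theta(0)}(x)-F_{\theta(b)}(x)\ge\tau/(CT)-C/\sqrt n$, with $C$ independent of $\tau$. Fix $\tau$ so that this is at least $1/T$.

The Kullback--Leibler divergence between the two laws of the data satisfies $\mathrm{KL}\le\sum_{i,t}(bX_{it})^2/8\le\tau^2/(8\kappa^2)$. The two error probabilities of any test between them sum to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{Tsy}. Apply this to the test that selects the distribution function closer to $\tilde F$ at $x$. Under one of the two laws, $\tilde F(x)$ errs by at least $1/(2T)$ with probability at least $e^{-\mathrm{KL}}/4$.
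\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mc}]
The sequence $\sE^{j-l}\Delta(\hat\theta^{(l)})$, $0\le l\le j$, is a martingale under $\Prob^*$. Hence
\[
n\Var^*\Delta(\hat\theta^{(j)})=\sum_{l=0}^{j-1}\sE^l\,\sV\,\sE^{j-1-l}\Delta(\hat\theta).
\]
Each function on the right is admissible, so the sum is bounded w.o.p. On that event, $\hat F_k^B$ is the empirical distribution function of $B$ independent draws from $\hat F_k$, shifted by an amount with conditional second moment $O(1/B)$. By \eqref{eq:bootnormal}, $|\hat F_k(x+y)-\hat F_k(x)|\le C(|y|+n^{-1/2})$. The Dvoretzky--Kiefer--Wolfowitz inequality now gives $\E\sup_x|\hat F_k^B(x)-\hat F_k(x)|\le C(B^{-1/2}+n^{-1/2})$. Combine this with Theorem~\ref{thm:main}.
\end{proof}

\section{Uniform Expansion to All Orders}\label{appB}

Assumptions \ref{a1}--\ref{a4} are in force from here on. Statements about $\Delta$ also use the smoothness in Assumption~\ref{a5}.

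\subsection{Notation}\label{sec:not}

The \emph{nodes} are the $N$ individuals, the $T$ periods and one further symbol $\diamond$. They index the blocks $\theta_i=\alpha_i$, $\theta_t=\gamma_t$ and $\theta_\diamond=\beta$. We write $\partial_a$ for differentiation in block $a$, $\partial_\bb=\partial_{b_1}\cdots\partial_{b_l}$ for $\bb=(b_1,\dots,b_l)$, and $\dd^l$ for the $l$th derivative as a multilinear map. Give the nodes the weights
\[
\omega_i=1/N,\qquad\omega_t=1/T,\qquad\omega_\diamond=1,
\]
and put $\omega(S)=\prod_{a\in S}\omega_a$ for a set $S$ of nodes. Let $\langle u,v\rangle=\sum_a\omega_au_a^\top v_a$, with norm $\|v\|_2\le\sqrt3\|v\|_\infty$.

Observation $(i,t)$ is identified with the \emph{cell} $c=\{\diamond,i,t\}$, so that $\omega(c)=1/n$. A node $a$ lies in $n\omega_a\ge m$ cells, and $\av_{c\ni a}$ denotes the average over them. Set
\[
\xi_c^{(r)}=\ell^{(r)}(Y_c,z_c(\theta))-\E_\theta\ell^{(r)}(Y_c,z_c(\theta)),\qquad
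\dot z_cv=X_c^\top v_\diamond+v_i^\top\gamma_t+\alpha_i^\top v_t ,
\]
and $\iota_c=-\E_\theta\ell^{(2)}(Y_c,z_c(\theta))$. By Assumption~\ref{a4} and dominated convergence, every joint moment of the $\ell^{(r)}(Y_c,z_c(\theta))$ under $\Prob_\theta$ is a smooth function of $z_c(\theta)$. Also, the score has mean zero and variance $\iota_c\in[1/C,C]$.

Let $U(e)=\{\theta:\|\theta-\theta_0\|_\infty<e\}$. Fix $\varepsilon\le\kappa/2$ so small that Assumptions \ref{a2} and \ref{a3} hold with $\kappa/2$ at every point of $U=U(\varepsilon)$. This is possible because $\|\cM_\alpha-\cM_{\alpha_0}\|_{\op}\le C\varepsilon$ on $U$.

A \emph{root} is a set $A$ of boundedly many nodes that contains $\diamond$. Examples are the cells, $[a]=\{\diamond,a\}$ and $[a,b]=\{\diamond,a,b\}$. For a sequence of cells $\bc=(c_1,\dots,c_p)$, let $A_j=A\cup c_1\cup\dots\cup c_j$, and let $e_A(\bc)$ count the indices $j$ with $c_j\subset A_{j-1}$. For a set $S$ of nodes, define
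\begin{equation}\label{eq:w}
w_A(\bc,S)=\omega\bigl((A_p\cup S)\setminus A\bigr)\,m^{-e_A(\bc)}
=\omega(S\setminus A_p)\prod_{j=1}^p\min\{\omega(c_j\setminus A_{j-1}),1/m\}.
\end{equation}

\begin{definition}
For $p\ge0$, the class $\cP_p(A)$ consists of the random polynomials
\[
G=\sum_{\bc,\mathbf r}h_{\bc,\mathbf r}(\theta)\,\xi_{c_1}^{(r_1)}\cdots\xi_{c_p}^{(r_p)},\qquad\theta\in U,\quad Y\sim\Prob_\theta ,
\]
where $\mathbf r$ ranges over a fixed finite set and the nonrandom smooth coefficients satisfy
\[
|\partial_{b_1}\cdots\partial_{b_l}h_{\bc,\mathbf r}(\theta)|\le C_l\,w_A(\bc,\{b_1,\dots,b_l\})\qquad\text{for all }l\ge0\text{ and all nodes }b_1,\dots,b_l.
\]
We write $\cP_p=\cP_p(\{\diamond\})$ and treat vectors and matrices entrywise.
\end{definition}

Like $O(\cdot)$, membership is a statement about a family, with constants that do not depend on $N$, $T$, the design or the root. Elements of $\cP_0$ are nonrandom and satisfy $\sum_{b_1,\dots,b_l}|\partial_\bb g|\le C_l$. Their derivatives of each order are thus bounded with respect to $\|\cdot\|_\infty$. Lemma~\ref{lem:mom}(i) and Markov's inequality show that, for $p\ge1$,
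\begin{equation}\label{eq:small}
G\in\cP_p(A)\quad\Longrightarrow\quad|G|\le m^{-p/3}\ \text{ w.o.p.}
\end{equation}

\subsection{Auxiliary lemmas}

Fix $\theta\in U$. To remove the rotational indeterminacy, let $H(v)=T^{-1}\sum_tv_t\gamma_t^\top$. Define $K$ by $(Kv)_t=H(v)\gamma_t$, with all other blocks zero, so that $\langle u,Kv\rangle=\operatorname{tr}\{H(u)^\top H(v)\}$. The penalized score is
\[
\Psi(v)_a=\av_{c\ni a}\ell^{(1)}(Y_c,z_c(\theta+v))\,\partial_az_c(\theta+v)-(Kv)_a .
\]
Put $\hat J=-\dd\Psi(0)$ and $J=\E_\theta\hat J$. Both are self-adjoint for $\langle\cdot,\cdot\rangle$, and
\[
\langle u,(J-K)v\rangle=n^{-1}\sum_c\iota_c(\dot z_cu)(\dot z_cv)=n^{-1}u^\top\mathcal Iv .
\]

The \emph{rotation directions} at a point $\vartheta$ are the vectors $u$ with $u_\diamond=0$, $u_i=-Q^\top\vartheta_i$ and $u_t=Q\vartheta_t$, for a square matrix $Q$. The derivative of $(\beta,\alpha\gamma^\top)$ at $\vartheta$ vanishes along them. If $\|\vartheta-\theta\|_\infty$ is small, then $T^{-1}\sum_t\vartheta_t\gamma_t^\top$ is invertible, so $H(u)$ ranges over all square matrices. For such $\vartheta$,
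\begin{equation}\label{eq:gauge}
\langle Kv,u\rangle=0\text{ for all rotation directions $u$ at }\vartheta\quad\Longrightarrow\quad Kv=0 .
\end{equation}

\begin{lemma}\label{lem:J}
The following hold on $U$.
\begin{enumerate}
\item[(i)] $\langle v,Jv\rangle\ge\|v\|_2^2/C$.
\item[(ii)] Let $D$ be block diagonal with $D_a=\av_{c\ni a}\iota_c\,\partial_az_c\,\partial_az_c^\top$, and let $R=J-D$. Then $D_a\in\cP_0([a])$, $|D_a^{-1}|\le C$, $R_{ab}/\omega_b\in\cP_0([a,b])$, and $|(J^{-1})_{ab}|\le C(\mathbf 1\{a=b\}+\omega_b)$.
\item[(iii)] If $u_a\in\cP_p([a])$ for all $a$, then $(J^{-1}u)_a\in\cP_p([a])$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e^2=\langle v,Jv\rangle$, and let $v_\alpha,v_\gamma$ have rows $v_i^\top,v_t^\top$. Then $\|H(v)\|_F\le e$ and
\[
\|X\cdot v_\diamond+v_\alpha\gamma^\top+\alpha v_\gamma^\top\|_F\le C\sqrt n\,e .
\]
Multiplying by $\cM_\alpha$ on the left and $\cM_\gamma$ on the right gives $|v_\diamond|\le Ce$, by Assumption~\ref{a3}. Hence $\|v_\alpha\gamma^\top+\alpha v_\gamma^\top\|_F\le C\sqrt n\,e$. Multiplying this matrix by $\gamma/T$ on the right gives $\|v_\alpha\gamma^\top\gamma/T+\alpha H(v)\|_F\le C\sqrt N\,e$. Assumption~\ref{a2} now yields first $\|v_\alpha\|_F\le C\sqrt N\,e$ and then $\|v_\gamma\|_F\le C\sqrt T\,e$.

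(ii) The bound on $D_a^{-1}$ follows from Assumptions \ref{a2} and \ref{a3}. For $a\ne b$, the block $(J-K)_{ab}$ is $\omega_b$ times the average of $\iota_c\partial_az_c\partial_bz_c^\top$ over the cells containing both nodes, or zero if there are none. For periods $t,s$, the block $K_{ts}$ is $\omega_s\gamma_s^\top\gamma_t$ times the identity. Lemma~\ref{lem:alg} gives the two membership claims. Next,
\[
J^{-1}=D^{-1}-D^{-1}RD^{-1}+D^{-1}RJ^{-1}RD^{-1}.
\]
Since $|R_{ab}|\le C\omega_b$, the columns in block $b$ of $R$ have $\|\cdot\|_2$-norm at most $C\omega_b$, and $\|Rv\|_\infty\le C\|v\|_2$. Together with (i), this bounds the $(a,b)$ block of the last two terms by $C\omega_b$.

(iii) Fix $(\bc,\mathbf r)$, let $h_a$ be the corresponding coefficient of $u_a$, and put $x=J^{-1}h$. We use properties (W1)--(W3) from Appendix~\ref{appC}. By (ii), (W3) and (W1), if $|y_a|\le w_{[a]}(\bc,S)$ for all $a$, then $|(J^{-1}y)_a|\le Cw_{[a]}(\bc,S)$ for all $a$. This bounds $x$ itself. For its derivatives, Leibniz's rule gives
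\[
J\,\partial_\bb x=\partial_\bb h-\sum(\partial_{\bb'}J)(\partial_{\bb''}x),
\]
where the sum runs over the splittings of $\bb$ with $\bb'$ nonempty. Let $S,S',S''$ be the sets of nodes in $\bb,\bb',\bb''$. By (ii) and induction on the length of $\bb$, block $a$ of each summand is at most
\[
Cw_{[a]}(\emptyset,S')\,w_{[a]}(\bc,S'')+C\sum_b\omega_b\,w_{[a,b]}(\emptyset,S')\,w_{[b]}(\bc,S'')\le Cw_{[a]}(\bc,S).
\]
Applying $J^{-1}$ completes the induction.
\end{proof}

In the rest of this appendix, probability statements are uniform over $\theta\in U(\varepsilon')$ for each fixed $\varepsilon'<\varepsilon$.

\begin{lemma}[Localization]\label{lem:loc}
There is a constant $r_0>0$ such that the following holds w.o.p. The map $\Psi$ has a zero $\tilde v$ with $\|\tilde v\|_\infty\le Cm^{-1/3}$, and
\begin{equation}\label{eq:stab}
\|v-\tilde v\|_\infty\le C\|\Psi(v)\|_\infty\qquad\text{whenever }\|v\|_\infty\le r_0 .
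\end{equation}
Every maximizer of $\mathcal L$ over $\Theta$ has the same $(\beta,\alpha\gamma^\top)$ as $\tilde\theta=\theta+\tilde v$.
\end{lemma}

\begin{proof}
\emph{Step 1: two concentration bounds.} Let $I$ be a fixed compact interval containing all $z_c(\vartheta)$, $\vartheta\in\Theta$. For a fixed $\bar r\ge3$, put $\Lambda_c=1+\sum_{r=1}^{\bar r}\sup_{z\in I}|\ell^{(r)}(Y_c,z)|$. Rosenthal's inequality shows that $\max_a\av_{c\ni a}\Lambda_c^2\le C$ w.o.p. On this event,
\begin{equation}\label{eq:der}
\|\dd^l\Psi(v)[u^1,\dots,u^l]\|_\infty\le C\prod_j\|u^j\|_\infty\qquad(1\le l<\bar r,\ \|v\|_\infty\le\kappa/2).
\end{equation}
Next, let $\Xi$ be an $N\times T$ matrix with independent centered entries whose moments of each order are bounded. Then
\[
n^{-2}\|\Xi\|_{\op}^4\le T^{-2}\sum_{t,s}\Bigl(N^{-1}\sum_i\Xi_{it}\Xi_{is}\Bigr)^2 .
\]
In every $L^q$, the terms with $t=s$ contribute $O(1/T)$ and the others contribute $O(1/N)$. Hence
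\begin{equation}\label{eq:op}
\|\Xi\|_{\op}\le\sqrt n\,m^{-1/8}\quad\text{w.o.p.}
\end{equation}

\emph{Step 2: the observed Hessian.} We have
\[
\langle v,(J-\hat J)v\rangle=n^{-1}\sum_c\{\xi_c^{(2)}(\dot z_cv)^2+2\xi_c^{(1)}v_i^\top v_t\}.
\]
Expand the square. In each term that does not contain both $v_i$ and $v_t$, average first over an index on which its $v$-factors do not depend. By \eqref{eq:small}, these terms contribute at most $Cm^{-1/3}\|v\|_2^2$. The other terms are boundedly many forms $n^{-1}x^\top\Xi y$ with $|x|\le\sqrt N\|v\|_2$ and $|y|\le\sqrt T\|v\|_2$. By \eqref{eq:op}, they contribute at most $Cm^{-1/8}\|v\|_2^2$. Lemma~\ref{lem:J}(i) therefore shows that $\hat J^{-1}$ is bounded in $\|\cdot\|_2$ w.o.p.

Define $\hat D$ like $D$, with $-\ell^{(2)}(Y_c,z_c)$ in place of $\iota_c$, and let $\hat R=\hat J-\hat D$. Assumptions \ref{a2}--\ref{a4} give $|\hat D_a^{-1}|\le C$. By the Cauchy--Schwarz inequality,
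\[
|(\hat Rv)_a|\le C\av_{c\ni a}\Lambda_c\sum_{b\in c\setminus\{a\}}|v_b|+|(Kv)_a|\le C\|v\|_2 .
\]
Thus $\hat J^{-1}=\hat D^{-1}-\hat D^{-1}\hat R\hat J^{-1}$ is also bounded in $\|\cdot\|_\infty$.

\emph{Step 3: the local zero.} By \eqref{eq:der} with $l=2$, the map $v\mapsto v+\hat J^{-1}\Psi(v)$ has Lipschitz constant at most $1/2$ on a $\|\cdot\|_\infty$-ball of fixed radius $r_0$. Since $\Psi(0)_a\in\cP_1([a])$, it moves the origin by at most $Cm^{-1/3}$. The contraction principle gives $\tilde v$ and \eqref{eq:stab}. For large $m$ we have $\tilde\theta\in U\subset\Theta$.

The equation $\Psi(\tilde v)=0$ says that $K\tilde v$ is the gradient of $\mathcal L/n$ at $\tilde\theta$ for $\langle\cdot,\cdot\rangle$. That gradient is orthogonal to the rotation directions at $\tilde\theta$, so it vanishes by \eqref{eq:gauge}.

\emph{Step 4: global optimality.} Let $\tilde S$ have entries $\ell^{(1)}(Y_c,z_c(\tilde\theta))$. Stationarity means that $\tilde S\tilde\gamma=0$, $\tilde\alpha^\top\tilde S=0$ and $\sum_c\tilde S_cX_c=0$. Comparing $\tilde S$ with the matrix $(\xi_c^{(1)})$ and using Step~1 gives $\|\tilde S\|_{\op}\le C\sqrt n\,m^{-1/8}$. The $d_f$ nonzero singular values of $\tilde\Pi=\tilde\alpha\tilde\gamma^\top$ are at least $\sqrt n/C$.

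Put $\tau=m^{1/9}$. By the Eckart--Young theorem, $\tilde\Pi$ is a best approximation of rank at most $d_f$ to $\tilde\Pi+\tau\tilde S$. Expanding the squares, we obtain for every $\Pi$ of rank at most $d_f$
\[
2\tau\operatorname{tr}\{\tilde S^\top(\Pi-\tilde\Pi)\}\le\|\Pi-\tilde\Pi\|_F^2 .
\]
Now take any $\vartheta=(\beta',\alpha',\gamma')\in\Theta$, and put $\Pi=\alpha'\gamma'^\top$ and $Z=z(\vartheta)-z(\tilde\theta)$. Multiplying $Z$ by $\cM_{\tilde\alpha}$ and $\cM_{\gamma'}$ gives $\sqrt n|\beta'-\tilde\beta|\le C\|Z\|_F$, and hence $\|\Pi-\tilde\Pi\|_F\le C\|Z\|_F$. Strong concavity of $\ell$ on $I$ yields
\[
\mathcal L(\vartheta)-\mathcal L(\tilde\theta)\le\operatorname{tr}\{\tilde S^\top(\Pi-\tilde\Pi)\}-\|Z\|_F^2/C\le(C/\tau-1/C)\|Z\|_F^2 .
\]
For large $m$, a maximizer must have $Z=0$. Then $\beta'=\tilde\beta$ and $\Pi=\tilde\Pi$.
\end{proof}

\subsection{Uniform expansions}

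\begin{lemma}\label{lem:exp}
There are vectors $v^{(1)}=J^{-1}\Psi(0),v^{(2)},\dots$ with $v_a^{(p)}\in\cP_p([a])$ and the following property. For $g\in\cP_0$, the polynomial
\[
G_p[g]=\sum_{l\ge1}\frac1{l!}\sum_{p_1+\dots+p_l=p}\dd^lg(\theta)[v^{(p_1)},\dots,v^{(p_l)}]
\]
belongs to $\cP_p$, and for each $P\ge1$, w.o.p.,
$\bigl|g(\tilde\theta)-g(\theta)-\sum_{p=1}^PG_p[g]\bigr|\le Cm^{-(P+1)/3}$.
\end{lemma}

\begin{proof}
Split $\dd^l\Psi(0)/l!$ into its mean $\bar\Psi_l$ and its centered part $\check\Psi_l$. Then $\bar\Psi_0=0$ and $\bar\Psi_1=-J$. For $l\ge2$, block $a$ of $\bar\Psi_l[u^1,\dots,u^l]$ is an average over $c\ni a$ of multilinear forms in the blocks $(u^j_b)_{b\in c}$, with coefficients in $\cP_0(c)$. For $l\ge0$, block $a$ of $\check\Psi_l$ is a finite sum of such averages, with one further factor $\xi_c^{(r)}$ inside each. For $p\ge2$ define
\begin{equation}\label{eq:rec}
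Jv^{(p)}=\sum_{l\ge2}\ \sum_{p_1+\dots+p_l=p}\bar\Psi_l[v^{(p_1)},\dots,v^{(p_l)}]+\sum_{l\ge1}\ \sum_{p_1+\dots+p_l=p-1}\check\Psi_l[v^{(p_1)},\dots,v^{(p_l)}],
\end{equation}
where all $p_j\ge1$. Lemmas \ref{lem:alg}(i)--(iii) and \ref{lem:J}(iii) give $v_a^{(p)}\in\cP_p([a])$ by induction. Lemma~\ref{lem:alg}(iv) gives $G_p[g]\in\cP_p$.

Let $v=v^{(1)}+\dots+v^{(P)}$. By \eqref{eq:small}, $\|v\|_\infty\le Cm^{-1/3}$ w.o.p. Expand $\Psi(v)$ to order $P$ about zero. By \eqref{eq:der} with $\bar r=P+2$, the remainder is $O(m^{-(P+1)/3})$. In the Taylor polynomial, the terms of degree at most $P$ in the $\xi$'s cancel by construction. What remains in block $a$ is a finite sum of elements of $\cP_p([a])$ with $p>P$. So \eqref{eq:small} and \eqref{eq:stab} give $\|v-\tilde v\|_\infty\le Cm^{-(P+1)/3}$. Finally, replace $g(\tilde\theta)$ by $g(\theta+v)$, expand $g$ to order $P$, and discard the terms of degree above $P$ by \eqref{eq:small}.
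\end{proof}

\begin{definition}\label{def:adm}
A measurable function $g$ on $\Theta$ is \emph{admissible} if it has three properties.
\begin{enumerate}
\item[(a)] It depends on $\theta$ only through $(\beta,\alpha\gamma^\top)$.
\item[(b)] It satisfies $\sup_\Theta|g|\le Cm^C$.
\item[(c)] For every $L$ and $\varepsilon'<\varepsilon$, there is $\bar g\in\cP_0$ with $\sup_{U(\varepsilon')}|g-\bar g|=O(m^{-L})$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:alg}, $\Delta\in\cP_0$, so $\Delta$ is admissible. Admissibility is preserved by finite linear combinations with bounded coefficients and by composition with a fixed smooth Lipschitz function.

\begin{theorem}\label{thm:key}
Let $g$ be admissible, and fix $\varepsilon'<\varepsilon$ and $\kappa'>0$.
\begin{enumerate}
\item[(i)] The functions $m\sB g$ and $\sV g$ are admissible.
\item[(ii)] If $\theta\in U(\varepsilon')$ and $\sV g(\theta)\ge\kappa'$, then
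\[
\sup_x\Bigl|\Prob_\theta\bigl(\sqrt n\{g(\hat\theta)-\sE g(\theta)\}\le x\bigr)-\Phi\bigl(x/\sqrt{\sV g(\theta)}\bigr)\Bigr|\le Cn^{-1/2}.
\]
\item[(iii)] We have $\sigma^2\in\cP_0$, and $\sV\Delta=\sigma^2+O(1/m)$ on $U(\varepsilon')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $L\ge1$, and let $\bar g\in\cP_0$ approximate $g$ to order $m^{-L}$ on $U(\varepsilon'')$, where $\varepsilon'<\varepsilon''<\varepsilon$. Put $G=\sum_{p=1}^{3L}G_p[\bar g]$ and $Z=g(\hat\theta)-g(\theta)-G$. By Lemma~\ref{lem:loc}, w.o.p.\ $g(\hat\theta)=g(\tilde\theta)$ and $\tilde\theta\in U(\varepsilon'')$. Lemma~\ref{lem:exp} then gives $|Z|\le Cm^{-L}$ w.o.p. Since $\|Z\|_{L^4}\le Cm^C$, we also have $\|Z\|_{L^2}\le Cm^{-L}$. Hence, on $U(\varepsilon')$,
\begin{equation}\label{eq:Bg}
\sB g=\sum_{p=2}^{3L}\E_\theta G_p[\bar g]+O(m^{-L}),\qquad \sV g=n\Var_\theta G+O(nm^{-L}).
\end{equation}
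By Lemma~\ref{lem:mom}, $m\E_\theta G$ and $n\Var_\theta G$ belong to $\cP_0$. As $L$ and $\varepsilon'$ are arbitrary and $n\le m^{\rho+1}$, this proves property (c) for $m\sB g$ and $\sV g$. Properties (a) and (b) are immediate, which proves (i). For (ii), take $L\ge2\rho+2$ and apply Lemma~\ref{lem:BE} to $G$.

For (iii), take $\bar g=\Delta$. Lemma~\ref{lem:mom}(ii) gives $n\Var_\theta G_1[\Delta]\in\cP_0$ and $n\Var_\theta G=n\Var_\theta G_1[\Delta]+O(1/m)$. Let $u$ solve $\langle Ju,v\rangle=\dd\Delta[v]$ for all $v$. Both $\dd\Delta$ and $J-K$ annihilate the rotation directions at $\theta$, so $Ku=0$ by \eqref{eq:gauge}. Therefore $\mathcal Iu=n\nabla\Delta$. Since $G_1[\Delta]=\langle u,\Psi(0)\rangle=n^{-1}\sum_c\xi_c^{(1)}\dot z_cu$, we conclude that $n\Var_\theta G_1[\Delta]=n^{-1}u^\top\mathcal Iu=\sigma^2(\theta)$.
\end{proof}

\subsection{The leading bias operator in the logit model}

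Take the setting of Theorem~\ref{thm:sharp}, with $U$ centered at $\theta(0)$. Let $\psi$ be the logistic function, $\psi_c=\psi(z_c)$ and $\xi_c=Y_c-\psi_c$, so that $\iota_c=\psi'(z_c)$. For an array $\zeta=(\zeta_c)$ define
\[
\cR\zeta=J^{-1}\bigl(\av_{c\ni a}\iota_c\zeta_c\,\partial_az_c\bigr)_a .
\]
By \eqref{eq:gauge}, $K\cR\zeta=0$. Thus $\cR\zeta$ solves the normal equations for the $\iota$-weighted least squares fit of $\zeta$ by arrays $(\dot z_cu)_c$. Moreover, $\cR(\dot zu)=u$ whenever $Ku=0$. Put $\zeta_c^1=(\psi_c-\frac12)\gamma_t^2/D_i$ and $\zeta_c^2=(\psi_c-\frac12)\alpha_i^2/D_t$, and define
\[
\sA_1g=\dd g[\cR\zeta^1]+\frac12\sum_i\frac{\partial_i^2g}{D_i},\qquad
\sA_2g=\dd g[\cR\zeta^2]+\frac12\sum_t\frac{\partial_t^2g}{D_t}.
\]
Both operators preserve $\cP_0$, by Lemmas \ref{lem:J} and \ref{lem:alg}.

\begin{lemma}\label{lem:logit}
(i) For $g\in\cP_0$, we have $\E_\theta G_2[g]-T^{-1}\sA_1g-N^{-1}\sA_2g\in n^{-1}\cP_0$.

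\noindent(ii) For $j\ge1$ and $|b|<\varepsilon$, we have $|\sA_1^j\Delta(\theta(b))-b|\le C_jb^2$ and $|\sA_2\Delta(\theta(b))-b|\le Cb^2$.
\end{lemma}

\begin{proof}
(i) Write $v=v^{(1)}$. We first show that
\begin{equation}\label{eq:vv}
\E v_av_b-\frac{\mathbf 1\{a=b\ne\diamond\}}{n\omega_aD_a}\in n^{-1}\cP_0([a,b]).
\end{equation}
Unless $a=b\ne\diamond$, this is Lemma~\ref{lem:mom}(iii). That lemma and Lemmas \ref{lem:J}(ii) and \ref{lem:alg}(ii) also give $\E[(Rv)_aG]\in n^{-1}\cP_0([a])$ for every $G\in\cP_1([a])$. In the term $R_{aa}\E v_aG$, the factor $\omega_a$ in $R_{aa}$ offsets the larger covariance. For $a\ne\diamond$, substitute $v_a=D_a^{-1}\{\Psi(0)_a-(Rv)_a\}$ into each factor of $\E v_a^2$ in turn. Since $\E\Psi(0)_a^2=D_a/(n\omega_a)$, this proves \eqref{eq:vv}.

Because $-\psi''/2=\psi'(\psi-\frac12)$, equation \eqref{eq:rec} for $p=2$ reads
\[
(Jv^{(2)})_a=\av_{c\ni a}\Bigl[\iota_c\bigl\{(\psi_c-\tfrac12)(\dot z_cv)^2-v_iv_t\bigr\}\partial_az_c+(\xi_c-\iota_c\dot z_cv)\,\dd(\partial_az_c)[v]\Bigr].
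\]
Here $v=\cR(\xi/\iota)$ and $\Var(\xi_c/\iota_c)=1/\iota_c$. The generalized least squares residuals $\xi_c/\iota_c-\dot z_cv$ are therefore uncorrelated with $\Psi(0)$, and hence with $v$. So the last term has mean zero, and \eqref{eq:vv} gives
\[
\bigl(\E v^{(2)}-T^{-1}\cR\zeta^1-N^{-1}\cR\zeta^2\bigr)_a\in n^{-1}\cP_0([a]).
\]
Insert this and \eqref{eq:vv} into $\E G_2[g]=\dd g[\E v^{(2)}]+\frac12\sum_{a,b}\partial_a\partial_bg\,\E v_av_b$, and use Lemma~\ref{lem:alg}(iv).

(ii) Say that $g\in\cP_0$ has property $(\ast)$ if $g=0$ and $\partial_\diamond g=1$ at all points $(0,\alpha,\mathbf 1)\in U$. The target $\Delta=\beta$ has this property. We show that $\sA_1$ preserves it.

Hold $N,T,\alpha$ fixed, evaluate at $(b,\alpha,\mathbf 1)$, and let $b\to0$. Since $D_i=\psi'(\alpha_i)+O(b)$,
\[
\zeta_{it}^1=bX_{it}+\lambda_i+O(b^2),\qquad\lambda_i=\{\psi(\alpha_i)-\tfrac12\}/D_i .
\]
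The array $bX_{it}+\lambda_i$ equals $\dot zu$ for $u=(b,\lambda,0)$, and $Ku=0$. Hence $\cR\zeta^1=(b,\lambda,0)+O(b^2)$. Property $(\ast)$ implies that $\partial_\diamond g=1+O(b)$, while $\partial_ig$ and $\partial_i^2g$ are $O(b^2)$. Thus $\sA_1g=b+O(b^2)$, which is property $(\ast)$ for $\sA_1g$.

Similarly, at $\theta(b)$ we have $\zeta_{it}^2=bX_{it}+\lambda_t+O(b^2)$ with $\lambda_t=\{\psi(1)-\frac12\}/D_t$. Let $\bar\lambda$ be the mean of the $\lambda_t$. Taking $u_\diamond=b$, $u_i=\bar\lambda$ and $u_t=\lambda_t-\bar\lambda$ shows that $\sA_2\Delta(\theta(b))=b+O(b^2)$.

We have shown that $\sA_1^j\Delta$ and $\sA_2\Delta$ have value exactly $0$ and $\beta$-derivative exactly $1$ at $\theta(0)$. They belong to $\cP_0$, so their second derivatives in $\beta$ are bounded uniformly in $N,T$. Taylor's theorem completes the proof.
\end{proof}

\section{General Results for Random Polynomials}\label{appC}

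\subsection{Closure properties and moments}

The weights \eqref{eq:w} have the following properties, where $\bc\bc'$ denotes concatenation and $C$ depends on $p$, $|A|$ and $|S|$.
\begin{itemize}
\item[(W1)] $w_A(\bc,S)\le w_{A'}(\bc,S)$ if $A\subset A'$.
\item[(W2)] $w_A(\bc,S)\,w_A(\bc',S')\le w_A(\bc\bc',S\cup S')$.
\item[(W3)] $\sum_b\omega_b\,w_{A\cup\{b\}}(\bc,S)\le Cw_A(\bc,S)$.
\item[(W4)] $\sum_\bc\omega((A_p\cup S)\setminus A)\le C\omega(S\setminus A)$.
\end{itemize}
The first two follow from the product form in \eqref{eq:w}, because $\omega$ decreases under inclusion and $\omega(S)\omega(S')\le\omega(S\cup S')$. For (W3), adding $b$ to the root changes nothing unless $b\in(A_p\cup S)\setminus A$. For these boundedly many $b$ it changes one factor, by at most $1/\omega_b$. The other nodes have total weight at most $3$. For (W4), write the summand as $\omega(S\setminus A)\prod_j\omega(c_j\setminus(S\cup A_{j-1}))$. Then sum over $c_p,\dots,c_1$ in turn, using $\sum_c\omega(c\setminus S')\le(1+|S'|)^2$.

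\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(i)] The class $\cP_p(A)$ increases with $A$, and $\cP_p(A)\cP_q(A)\subset\cP_{p+q}(A)$. A function of $(\theta_a)_{a\in A}$ whose derivatives of each order $l\ge0$ are bounded lies in $\cP_0(A)$. So does $\chi(g)$, if $g\in\cP_0(A)$ and $\chi$ has this boundedness property on the range of $g$.
\item[(ii)] If $G_b\in\cP_p(A\cup\{b\})$ for all $b$, then $\sum_b\omega_bG_b\in\cP_p(A)$.
\item[(iii)] If $G_c\in\cP_p(c)$ for all $c$, then $\av_{c\ni a}G_c\in\cP_p([a])$ and $\av_{c\ni a}\xi_c^{(r)}G_c\in\cP_{p+1}([a])$.
\item[(iv)] If $g\in\cP_0$ and $G_\bb\in\cP_p(\{\diamond,b_1,\dots,b_l\})$ for all $\bb$ of length $l$, then $\sum_\bb(\partial_\bb g)G_\bb\in\cP_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (W1), (W2) and the product and chain rules. Part (ii) is (W3). The first claim in (iii) follows by applying (ii) once, or twice if $a=\diamond$. The second follows from the identity $(n\omega_a)^{-1}w_c(\bc,S)=w_{[a]}((c,\bc),S)$, valid for $c\ni a$.

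For (iv), let $S_0=\{b_1,\dots,b_l\}$. Since $\omega(S_0\cup S)=\omega(S_0)\omega(S\setminus S_0)$, we have $\partial_\bb g/\omega(S_0)\in\cP_0(S_0\cup\{\diamond\})$. Split the sum according to the pattern of equalities among $b_1,\dots,b_l$. For each pattern apply (ii) once per distinct node, setting the excluded terms to zero.
\end{proof}

\begin{lemma}\label{lem:mom}
\begin{enumerate}
\item[(i)] If $G\in\cP_p(A)$, then $m^{\lceil p/2\rceil}\E_\theta G\in\cP_0(A)$ and $\|G\|_{L^q}\le C_qm^{-p/2}$ for every $q<\infty$.
\item[(ii)] If $G\in\cP_p$ and $G'\in\cP_{p'}$ with $p,p'\ge1$, then $n\Cov_\theta(G,G')\in\cP_0$. If $p+p'\ge3$, then $nm\Cov_\theta(G,G')\in\cP_0$.
\item[(iii)] If $G\in\cP_1([a])$ and $G'\in\cP_1([b])$, then $n\,\omega([a]\cap[b])\,\E_\theta GG'\in\cP_0([a,b])$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expectation of a monomial in the $\xi$'s has bounded derivatives of each order and depends only on the blocks $\theta_a$ for nodes $a$ in its cells. The same is true of the covariance of two monomials. The bounds below do not change when such nodes are added to $S$. In Leibniz's rule it therefore suffices to track the derivatives that fall on the coefficients.

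(i) By independence, a monomial has mean zero for all $\theta$ unless each of its cells occurs at least twice. In that case $e_A(\bc)\ge\lceil p/2\rceil$. The first claim follows from \eqref{eq:w} and (W4). For even $q$, apply it to $G^q\in\cP_{pq}(A)$ to obtain the second.

(ii) Consider monomials indexed by $\bc$ and $\bc'$. Let $V$ and $V'$ be the unions of their cells, and let $e=e_{\{\diamond\}}(\bc)+e_{\{\diamond\}}(\bc')$. The identity $\omega(S)\omega(S')=\omega(S\cup S')\omega(S\cap S')$ gives
\[
w_{\{\diamond\}}(\bc,S)\,w_{\{\diamond\}}(\bc',S')\le m^{-e}\,\omega(V\cap V')\,\omega(V\cup V'\cup S\cup S').
\]
The covariance vanishes identically unless the monomials share a cell, and then $\omega(V\cap V')\le1/n$. Summing by (W4) proves the first claim.

Let $p+p'\ge3$. Pairs with $e\ge1$ gain a factor $1/m$. If $e=0$, neither sequence repeats a cell. The covariance then vanishes unless both consist of the same cells, of which there are at least two. In that case $\omega(V\cap V')\le1/(nm)$.

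(iii) Only pairs of equal cells contribute. Comparing the two sides node by node gives
\[
w_{[a]}(c,S)\,w_{[b]}(c,S')\le\omega\bigl(c\setminus([a]\cap[b])\bigr)\,\omega\bigl((c\cup S\cup S')\setminus[a,b]\bigr).
\]
The first factor on the right is at most $1/\{n\omega([a]\cap[b])\}$. Sum the second by (W4).
\end{proof}

\subsection{Normal approximation}

\begin{lemma}\label{lem:BE}
Let $G=\sum_{p=1}^PG_p$ with $G_p\in\cP_p$, and suppose that $n\Var_\theta G\ge\kappa'>0$. Then $W=(G-\E_\theta G)/\sqrt{\Var_\theta G}$ satisfies $\sup_x|\Prob_\theta(W\le x)-\Phi(x)|\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
In each monomial, group the factors by cell and write each group as its mean plus a centered variable. This gives the Hoeffding decomposition $W=\sum_QW_Q$ over nonempty sets $Q$ of at most $P$ cells. Each $W_Q$ is a function of $(Y_c)_{c\in Q}$ with mean zero in each argument. By (W4) with $S=c$,
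\begin{equation}\label{eq:infl}
\sum_{Q\ni c}\|W_Q\|_{L^4}\le C\sqrt n\,\omega(c)=Cn^{-1/2}.
\end{equation}

Let $Y'$ be an independent copy of $Y$. For a function $Z$ of $Y$, let $\nabla_cZ$ be $Z$ minus its value when $Y_c$ is replaced by $Y'_c$. Put $\bar W=\sum_QW_Q/|Q|$, so that $\sum_c\E[\nabla_c\bar W\mid Y]=W$. Exchanging $Y_c$ and $Y'_c$ shows that, for Lipschitz $\phi$,
\begin{equation}\label{eq:stein}
\E[W\phi(W)]=\tfrac12\sum_c\E[\nabla_c\bar W\,\nabla_c\phi(W)].
\end{equation}
Define $\Gamma_1=\frac12\sum_c\nabla_c\bar W\,\nabla_cW$ and $\Gamma_2=\sum_c|\nabla_c\bar W|\,\nabla_cW$. Then $\E\Gamma_1=1$ by \eqref{eq:stein}, and $\E\Gamma_2=0$ by the same exchange.

Let $\phi$ be the bounded solution of $\phi'(y)-y\phi(y)=\mathbf 1\{y\le x\}-\Phi(x)$. By \citet[Lemma 2.3]{CGS}, $|\phi'|\le1$, and $y\phi(y)$ is increasing with $|y\phi(y)|\le1$. The function $h(y)=y\phi(y)+\mathbf 1\{y>x\}$ is thus increasing, $|h|\le2$, and $|\phi'(y)-\phi'(y')|\le|h(y)-h(y')|$. Consequently,
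\[
|\nabla_c\phi(W)-\phi'(W)\nabla_cW|\le\nabla_cW\,\nabla_ch(W).
\]
The exchange also gives $\frac12\sum_c\E[|\nabla_c\bar W|\,\nabla_cW\,\nabla_ch(W)]=\E[\Gamma_2h(W)]$. Together with \eqref{eq:stein}, this yields
\[
|\Prob_\theta(W\le x)-\Phi(x)|=|\E[\phi'(W)-W\phi(W)]|\le\E|1-\Gamma_1|+2\E|\Gamma_2| .
\]

It remains to bound the two variances. Resample the pair $(Y_d,Y'_d)$ for one cell $d$. This changes $\nabla_cW$ and $\nabla_c\bar W$ by at most $4\sum_{Q\ni c,d}\|W_Q\|_{L^4}$ in $L^4$. By \eqref{eq:infl}, both have $L^4$ norm $O(n^{-1/2})$. So each of $\Gamma_1,\Gamma_2$ changes in $L^2$ by at most
\[
Cn^{-1/2}\sum_c\sum_{Q\ni c,d}\|W_Q\|_{L^4}\le CPn^{-1/2}\sum_{Q\ni d}\|W_Q\|_{L^4}\le C/n .
\]
There are $n$ independent pairs, so the Efron--Stein inequality gives $\Var\Gamma_1+\Var\Gamma_2\le C/n$.
\end{proof}

\end{document}
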